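# Optimal Online Attribute Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller with unlimited supply faces bidders who arrive one at a time. Each has a private value in $[1,h]$ and $d$ public real attributes. The benchmark is the best way to choose $m$ disjoint rectangles of attribute space and price each separately. Blum and Hartline [8] treated online arrival and attributes separately, and asked for guarantees when $d\ge2$. With both features present and an arbitrary input, vanishing regret is impossible, and known methods give only the ratio $\min(m,1+\ln h)$.

We determine the optimal ratio for all $m$, $d$ and $h$. It is at most $2^d$, and it tends to $\min(m,2^d)$ as $h$ grows. Posted prices come within a factor $1+\epsilon$ of it. Their additive loss is $O(hm(\log m+\log\log h))$, and $O(hm\log\log h)$ in the plane and for decision trees. We then give an exact formula for the optimal ratio against *every* class of pricings, for offline auctions, online auctions and posted prices.

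## 1 Introduction

In an *attribute auction* the seller knows something about each bidder, such as an age or a location, and may use it to set that bidder's price. In an *online auction* the seller must deal with each bidder before meeting the next. A seller on the web has both problems at once. We study the combination, with unlimited supply and no assumption on the attributes, the values or the order of arrival.

Bidder $t\in\{1,\dots,n\}$ has a public attribute $a_t$ in a set $\mathcal A$ and a private value $b_t\in[1,h]$. As usual, we obtain truthfulness by making each bidder an offer that does not depend on her own bid.

**Definition 1.** *A mechanism offers each bidder $t$ a price, which she pays if it is at most $b_t$. Apart from random bits, the offer may depend on the following.*

1. *In an* offline attribute auction: *all attributes, and all bids except $b_t$.*
2. *In an* online attribute auction: *$a_1,\dots,a_t$ and $b_1,\dots,b_{t-1}$.*
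3. *In an* online posted-price mechanism: *$a_1,\dots,a_t$, and which earlier offers were accepted.*

The input is fixed before the random bits are drawn. The mechanism knows $h$, and online mechanisms do not know $n$. We write $R$ for the expected profit.

A *pricing* is a function $p:\mathcal A\to[1,h]\cup\{0\}$, and $\operatorname{profit}(p)$ is the sum of $p(a_t)$ over the bidders with $p(a_t)\le b_t$. For a class $\mathcal P$ of pricings, let $\mathrm{OPT}_{\mathcal P}=\sup_{p\in\mathcal P}\operatorname{profit}(p)$. A mechanism has *ratio* $\beta$ and *additive loss* $\gamma$ if $R\ge \mathrm{OPT}_{\mathcal P}/\beta-\gamma$ on all inputs of all lengths. The *optimal ratio* is the infimum of the ratios achievable with finite additive loss.

Our main example has $\mathcal A=\mathbb R^d$. A *rectangle* is a product of intervals. We write $\mathrm{OPT}_m$ for the best profit of a pricing that is constant on each of at most $m$ disjoint rectangles and zero elsewhere.

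**Earlier work.** Online auctions without attributes were introduced in [5] and connected to expert advice in [9]. Blum and Hartline [8] obtained ratio $1+\epsilon$ with additive loss $O(h)$ for auctions and $O(h\log\log h)$ for posted prices. They also defined offline attribute auctions, obtained $\mathrm{OPT}_m/16-mh/2$ for $d=1$, and left $d\ge 2$ open. Balcan et al. [3] obtained ratio $1+\epsilon$ offline in every dimension, with a loss of $hmd$ times logarithmic factors.

These attribute auctions need to see the whole market first. Online, even a threshold on the real line cannot be learned [20]. Work on contextual pricing and online learning has therefore assumed linear [13] or Lipschitz [10] structure, or smoothed inputs [17]. For rectangles and arbitrary inputs we know of only two earlier guarantees, both immediate. Competing with a single price gives ratio $m+\epsilon$, and offering a random price gives ratio $1+\ln h$.

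**Results.** Let $\kappa=\min(m,2^d)$. We prove that the optimal ratio against $\mathrm{OPT}_m$, for online auctions and posted prices alike, is exactly

$$\rho_\kappa(h)=\kappa-(\kappa-1)\,h^{-1/(\kappa-1)},\qquad\text{where }\rho_1(h)=1 .$$

Thus any number of market segments and any range of values cost at most a factor of 2 on the line and 4 in the plane. For fixed $d$ and $\epsilon$, a single posted-price mechanism earns

$$(1-\epsilon)\,\mathrm{OPT}_m/\rho_\kappa(h)\;-\;O\big(hm(\log m+\log\log h)\big)$$

for all $m$ simultaneously. The $\log m$ term disappears for $d\le2$, and for decision trees in every dimension. In those cases each segment costs the same $O(h\log\log h)$ that a single posted price costs in [8]. A loss of $\Omega(hm)$ is necessary, and we do not close the remaining gap. A polynomial-time version has ratio $(1+\epsilon)\kappa$ and loss nearly quadratic in $m$.

The idea is that although the seller cannot learn which rectangle a bidder lies in, he can learn a short list containing it. One point from each rectangle, together with the rectangles' relative positions, leaves at most $2^d$ candidates.

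We then show that such lists govern every attribute auction problem. A finite set $S$ of prices has a ratio $\rho(S)$, the best achievable against a single bidder whose value is known to lie in $S$. For an arbitrary class $\mathcal P$, the optimal ratio is the supremum of $\rho(S)$ over the sets $S$ that $\mathcal P$ shatters. The shattering is adaptive for online mechanisms and non-adaptive for offline ones. In particular, seeing the bids never improves the online ratio.

These notions of shattering come from list learning [11, 21], and online list learning of monotone functions on a line appears in [18]. Chen, Gravin and Lu [12] characterized optimal offline ratios without additive loss, by a system of inequalities for each fixed number of bidders.

Section 2 collects two standard tools, and Section 3 uses them to turn a list learner into a mechanism. Section 4 treats rectangles and Section 5 treats arbitrary classes. Section 6 lists open problems.

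## 2 Menus and Expert Advice

A *menu* is a finite set $S=\{s_1<\dots<s_r\}\subseteq[1,h]$. Put $s_0=0$ and

$$\rho(S)=\sum_{i=1}^r\Big(1-\frac{s_{i-1}}{s_i}\Big).$$

The *lottery* of a nonempty menu offers $s_i$ with probability $(1-s_{i-1}/s_i)/\rho(S)$. The following facts are known from robust revenue management [4, 15].

**Lemma 2.1.** *Let $S$ be a nonempty menu.*

*(a) If $s\in S$, the lottery earns at least $s/\rho(S)$ from a bidder of value at least $s$.*

*(b) There is a distribution on $S$ with mean $s_1\rho(S)$ from which no price earns more than $s_1$.*

*(c) We have $\rho(S)\le1+\ln h$. The maximum of $\rho$ over menus of size at most $\kappa$ is $\rho_\kappa(h)$.*

*Proof.* For (a), if $s=s_j$ the profit is at least $\sum_{i\le j}(s_i-s_{i-1})/\rho(S)$. For (b), let $\Pr[b\ge s_i]=s_1/s_i$. The first part of (c) follows from $1-x\le\ln(1/x)$.

Adding a price never lowers $\rho$, because $(1-x)+(1-x')\ge1-xx'$ on $[0,1]^2$. So for the second part we may take $|S|=\kappa$. The ratios $s_{i-1}/s_i$ with $i\ge2$ have product at least $1/h$. By the AM–GM inequality their sum is least when each equals $h^{-1/(\kappa-1)}$. □

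Fix $\epsilon\in(0,1/10]$, and let $Y$ be the set of powers of $1+\epsilon$ in $[1,h]$. Rounding the nonzero prices of a pricing down to $Y$ costs at most a factor $1+\epsilon$. Throughout,

$$L=1+\ln h,\qquad \lambda=\ln\frac L\epsilon,\qquad K=|Y|\le \frac{2L}\epsilon,\qquad H=\frac1\epsilon\sum_{y\in Y}y\le\frac{2h}{\epsilon^2}.$$

Let $\nu$ be the distribution on $Y$ with $\epsilon\,\nu(y)=y/H$. This is the geometric exploration distribution of [8]. We combine it with the bandit estimates of [2] and the sleeping experts of [16].

There are countably many experts, with initial weights $\pi_e>0$ of total at most 1. In each round an expert either sleeps or recommends a distribution on $Y$. Round $t$ of the *expert algorithm* runs as follows.

1. Let $\mu_t$ be the weighted average of the recommendations, or $\nu$ if all experts sleep. Offer a price drawn from $q_t=(1-\epsilon)\mu_t+\epsilon\nu$.
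2. Put $\hat g_t(y)=y/q_t(y)$ if $y$ was offered and accepted, and $\hat g_t(y)=0$ otherwise. Let $\hat g_t(e)$ and $\hat g_t(\mu_t)$ be the means of $\hat g_t$ under $e$'s recommendation and under $\mu_t$.
3. Multiply the weight of each awake expert $e$ by $\dfrac{1+\epsilon\hat g_t(e)/H}{1+\epsilon\hat g_t(\mu_t)/H}$.

**Lemma 2.2.** *Suppose the values and the experts' advice are fixed in advance. Fix an expert $e$ and a time $\tau$. Let $G$ be the expected profit of $e$'s recommendations in the rounds up to $\tau$ in which $e$ is awake. In those same rounds the algorithm earns, in expectation, at least*
$$(1-\epsilon)^2G-(H/\epsilon)\ln(1/\pi_e).$$

*Proof.* Step 3 preserves the total weight, so the weight of $e$ never exceeds 1. Also $0\le\hat g_t\le H$, and $(1-\epsilon)x\le\ln(1+x)\le x$ for $0\le x\le\epsilon$. Taking the logarithm of $e$'s weight therefore gives

$$\sum\hat g_t(\mu_t)\ \ge\ (1-\epsilon)\sum\hat g_t(e)-(H/\epsilon)\ln(1/\pi_e),$$

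with sums over the rounds in question. Since $q_t\ge(1-\epsilon)\mu_t$, the profit in round $t$ is at least $(1-\epsilon)\hat g_t(\mu_t)$. Finally, the estimates are unbiased, so $\mathbf E\sum\hat g_t(e)=G$. □

## 3 Turning a Learner into a Mechanism

Our experts will refer to a few earlier bidders. To keep their description independent of $n$, we let them refer only to a sparse random subset.

**Definition 2.** *The* Probing Mechanism, PM, *takes a pool of experts of total initial weight at most $1/2$. Their advice may depend on the current attribute and on the attributes of the bidders marked so far. It adds one expert of weight $1/2$ that always recommends the lottery of $Y$. For each bidder it flips an independent coin.*

1. *With probability $\epsilon$ it* probes: *it offers a price drawn from $\nu$, and* marks *the bidder if she accepts.*
2. *Otherwise it runs one round of the expert algorithm.*

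Once we condition on which rounds are probes and on the prices offered in them, the marks and all advice are fixed. Lemma 2.2 then applies to the remaining rounds, even for an expert chosen in the light of the probes. Let $N$ be the total number of marked bidders.

**Lemma 3.1.** *In* PM *the following hold.*

*(a) If $y\in Y$ and $y\le b_t$, then bidder $t$ is marked with probability at least $y/H$, independently of the other bidders.*

*(b) $\sum_tb_t\le2L(R+H/\epsilon)$.*

*(c) For every $T\ge1$, $\ (H/\epsilon)\,T\;\mathbf E\ln(1+N/T)\le\epsilon R+O(HT\lambda/\epsilon)$.*

*Proof.* Bidder $t$ is marked with probability $\sum_{y\in Y,\,y\le b_t}y/H$. This gives (a). The probability is also at most $2b_t/(\epsilon H)$.

By Lemma 2.1, the added expert earns at least $b_t/((1+\epsilon)L)$ from bidder $t$. Lemma 2.2 gives $R\ge\frac{(1-\epsilon)^3}{(1+\epsilon)L}\sum_t b_t-H/\epsilon$, which implies (b).

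Hence $\mathbf EN\le4L(R+H/\epsilon)/(\epsilon H)$. For (c), apply $\ln(1+x)\le x/C+\ln(1+C)$ with $C=4L/\epsilon^3$. The left side of (c) is then at most $\epsilon R+H+(H/\epsilon)T\ln(1+C)$. □

**Definition 3.** *A* lesson *is an attribute together with a binary string, its* hint. *A* learner *maps a finite list $\sigma$ of lessons and an attribute $a$ to a menu $M(\sigma,a)\subseteq Y$. Given a pricing $p:\mathcal A\to Y\cup\{0\}$, the learner* misses *$a$ if $p(a)\neq0$ and $p(a)\notin M(\sigma,a)$.*

*Consider the following game, which starts from the empty list. An adversary repeatedly names a missed attribute, a teacher who knows $p$ supplies a hint, and the lesson is appended. For $D,\beta\ge1$, the pricing $p$ is* $(D,\ell,\beta)$-teachable *if the teacher can ensure that there are at most $D$ lessons, that the hints have total length at most $\ell$, and that $\rho(M(\sigma,a))\le\beta$ at all times and for all $a$.*

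The mechanism has no teacher, so its experts guess the lessons. This follows the reduction from agnostic to realizable online learning in [6].

**Theorem 3.1.** *For every learner there is an online posted-price mechanism such that, for all $D,\ell,\beta$ and every $(D,\ell,\beta)$-teachable $p$,*
$$R\ \ge\ (1-5\epsilon)\operatorname{profit}(p)/\beta-O\big(h(\ell+D\lambda)/\epsilon^3\big).$$

*Proof.* Run PM with one expert for each sequence $(j_1,w_1),\dots,(j_r,w_r)$, where $r\ge0$, $0=j_0<j_1<\dots<j_r$, and the $w_i$ are binary strings. When the $j_i$-th mark appears, this expert appends that bidder's attribute to its list, with hint $w_i$. It recommends the lottery of the learner's menu, and sleeps if the menu is empty. With $g_i=j_i-j_{i-1}$, its initial weight is

$$\pi=\frac14\prod_{i=1}^r\frac{4^{-|w_i|-1}}{g_i(g_i+1)} .$$

Each factor sums to $1/2$ over $(g_i,w_i)$, so the weights sum to $1/2$.

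Now let the teacher give a lesson whenever a marked bidder's attribute is missed. This selects an expert $e$, determined by the probes. By concavity of the logarithm,

$$\ln(1/\pi_e)\le(1+D+\ell)\ln4+2D\ln(1+N/D).$$

Let $X_t=p(a_t)$ if $p(a_t)\le b_t$ and $a_t$ is missed when it arrives, and let $X_t=0$ otherwise. The earlier probes determine $X_t$. Given them, bidder $t$ causes a lesson with probability at least $X_t/H$, by Lemma 3.1(a). There are at most $D$ lessons, so

$$\mathbf E\sum_tX_t\le HD.\tag{3.1}$$

From a bidder who is not missed, $e$ earns at least a $1/\beta$ fraction of what $p$ earns, by Lemma 2.1(a). Its expected profit outside the probes is therefore at least $((1-\epsilon)\operatorname{profit}(p)-HD)/\beta$. Lemma 2.2, together with Lemma 3.1(c) for $T=D$, gives

$$R\ \ge\ (1-\epsilon)^3\operatorname{profit}(p)/\beta-2\epsilon R-O\big(H(\ell+D\lambda)/\epsilon\big).$$

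Rearranging proves the theorem. □

## 4 An Optimal Mechanism for Rectangles

Any two disjoint rectangles are separated in some coordinate. Black et al. [7] use the separating hyperplanes to describe such families in query learning. Online we cannot locate the hyperplanes, so we record only their directions.

**Definition 4.** *A* layout *on a finite set $J$ consists of relations $\prec_1,\dots,\prec_d$ such that for all distinct $i,j\in J$ there is a $k$ with $i\prec_kj$ or $j\prec_ki$. It is* valid *for rectangles $(B_i)_{i\in J}$ if $i\prec_kj$ implies $x_k<x'_k$ for all $x\in B_i$ and $x'\in B_j$.*

*Given points $z^i\in\mathbb R^d$ for $i\in J$, called* anchors, *the* territory *of $i$ is the open rectangle*
$$O_i=\{x:\ x_k<z^j_k\text{ whenever }i\prec_kj,\ \text{ and }\ x_k>z^j_k\text{ whenever }j\prec_ki\}.$$

**Lemma 4.1.** *Every point lies in at most $2^d$ territories. If the layout is valid and $z^j\in B_j$ for all $j$, then $B_i\subseteq O_i$ for all $i$.*

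*Proof.* Suppose $x\in O_i\cap O_j$ and $i\prec_kj$. Then $z^i_k<x_k<z^j_k$. So the sets $\{k:z^i_k<x_k\}$ are distinct for distinct $i$ with $x\in O_i$, and there are only $2^d$ such sets. The second claim is immediate from the definitions. □

**Theorem 4.1.** *For every $d$, $h$ and $\epsilon$ there is an online posted-price mechanism such that, on every input and for every $m$, with $\kappa=\min(m,2^d)$,*
$$R\ \ge\ (1-6\epsilon)\,\frac{\mathrm{OPT}_m}{\rho_\kappa(h)}-O\Big(\frac{hm\,(d\log 2m+\lambda)}{\epsilon^3}\Big).$$

*Proof.* Take disjoint nonempty rectangles $B_1,\dots,B_m$ and round their prices down to $Y$. (Using fewer rectangles only improves the bounds.) Put $i\prec_kj$ exactly when $B_i$ lies entirely below $B_j$ in coordinate $k$. This is a valid layout.

For fixed $k$, the sets $\{j:i\prec_kj\}$ form a chain under inclusion. So $\prec_k$ is described by giving the size of each set and, for each $j$, the size of the smallest set containing $j$, if there is one. The whole layout takes $O(dm\log2m)$ bits.

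The teacher's first hint contains $m$, the layout and the prices. Every hint also names the rectangle containing the missed attribute, and that attribute becomes the rectangle's anchor. The learner restricts the layout to the anchored rectangles. Its menu at $a$ consists of the prices of those whose territories contain $a$. On a malformed list of lessons it returns the empty menu.

By Lemma 4.1, every menu has at most $\kappa$ prices, and no point of an anchored rectangle is ever missed. So the pricing is $(m,\ell,\rho_\kappa(h))$-teachable with $\ell=O(dm\log2m+m\log 2K)$. Apply Theorem 3.1. □

An online *auction* achieves the same bound, with $\kappa$ in place of $\rho_\kappa(h)$, without knowing $h$. It uses a power of two as its guess, and restarts with a larger one whenever a bid exceeds the guess. The benchmark is subadditive over the phases. The additive losses, and the bids that cause restarts, are bounded by geometric series.

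The ratio cannot be improved, even by a mechanism that sees the bids.

**Theorem 4.2.** *Let $\beta<\rho_\kappa(h)$. For every online attribute auction and every $n$, there is an input with $n$ bidders on which*
$$R\le \mathrm{OPT}_m/\beta-n\big(\rho_\kappa(h)/\beta-1\big).$$

*Proof.* Let $S=\{1=s_1<\dots<s_\kappa\}$ attain $\rho_\kappa(h)$. Fix a binary tree with $\kappa$ leaves and depth at most $d$. For $c\in\mathbb R^d$, let the nodes on its $k$-th level compare $x_k$ with $c_k$. The leaves then partition $\mathbb R^d$ into $\kappa$ rectangles. For each leaf $i$, choose $\tau^i\in\{-1,1\}^d$ such that $x$ reaches leaf $i$ whenever $\operatorname{sign}(x-c)=\tau^i$.

Draw the values $b_t=s_{i_t}$ independently from the distribution in Lemma 2.1(b). Start with $Q_1=(0,1)^d$. Let $a_t$ be the center of the open cube $Q_t$, and put

$$Q_{t+1}=\{c\in Q_t:\operatorname{sign}(a_t-c)=\tau^{i_t}\}.$$

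For any $c\in Q_{n+1}$, charging $s_i$ at leaf $i$ extracts every bidder's value. Hence $\mathbf E\,\mathrm{OPT}_m=n\rho_\kappa(h)$. The offer to bidder $t$ is independent of $b_t$, so the auction earns at most $n$ in expectation. Some input does at least as badly as this average. □

This input uses attributes of growing precision, as it must. On a fixed finite grid there are finitely many rounded pricings, and Lemma 2.2 gives ratio $1+O(\epsilon)$ with a loss that depends on the grid.

For any constant $\beta$ and large $h$, additive loss $\Omega(hm)$ is necessary even offline. Take $m$ bidders with distinct attributes, and draw their values as in Lemma 2.1(b) from $S=\{2^{-j}h:0\le j\le\lceil2\beta\rceil\}$. Since $\rho(S)\ge\beta+1$, the loss is at least $m\,2^{-\lceil2\beta\rceil}h/\beta$.

### 4.1 Removing the $\log m$ term

A *decision tree* has tests of the form $x_k\le\theta$, which send a point to the *low* child if true and to the *high* child otherwise. Each leaf carries a price, possibly zero. The pricings in Theorem 4.2 are decision trees, so the ratio below is again optimal. To save the logarithm we reveal the layout gradually, at an amortized cost of $O(d)$ bits per anchor.

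**Theorem 4.3.** *There is an online posted-price mechanism such that, for every $m$ and every decision tree $p$ with at most $m$ leaves,*
$$R\ \ge\ (1-6\epsilon)\,\frac{\operatorname{profit}(p)}{\rho_\kappa(h)}-O\Big(\frac{hm\,(d+\lambda)}{\epsilon^3}\Big).$$
*For $d\le2$ the same holds with $\mathrm{OPT}_m$ in place of $\operatorname{profit}(p)$.*

*Proof.* Round the prices down to $Y$. As before, a missed attribute becomes the anchor of its leaf.

The learner maintains the *skeleton* of $p$. This is the subtree spanned by the anchored leaves, with one-child nodes suppressed. It retains the leaves' prices and anchors, the coordinate tested at each node, and which child is low. It does not retain thresholds.

Put $i\prec_kj$ if the least common ancestor of leaves $i$ and $j$ tests coordinate $k$ and has $i$ on its low side. This is a valid layout. The learner forms menus from territories as before, so there are at most $m$ lessons and each menu has at most $\kappa$ prices.

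*The hints.* The first hint is just a price. A later lesson at attribute $a$ inserts a new node $v$ directly above some node $u$ of the skeleton, and makes the new leaf the other child of $v$. The hint gives the new price and the *type* of the insertion. The type consists of the coordinate $k$ tested at $v$ and the side of the new leaf. It remains to identify $u$. By symmetry assume the new leaf is high. Then $a_k>z^j_k$ for every leaf $j$ under $u$.

Call the edge from a node testing coordinate $k'$ to its low child *open* if $a_{k'}<z^j_{k'}$ for all leaves $j$ under its high child. Define open edges to high children symmetrically. Then:

- $a\in O_i$ exactly when the path from the root to leaf $i$ is open.
- Every internal node has an open edge, because its low anchors lie below its high anchors in the tested coordinate.
- The path from the root to $u$ is open, because $a$ follows this path in the true tree.

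Hence an open path runs from the root through $u$ to some leaf $i$. By Lemma 4.1, $d$ bits identify $i$.

Call an edge from a node testing $k$ to its low child a *barrier* for this type. No barrier under $u$ is open. So $u$ lies in the component $C$ that contains $i$ once the barriers are deleted from the skeleton.

Let $c$ be the number of nodes of $C$ in the subtree of $u$, and let $c'=|C|-c$. The number $c$ strictly increases along the ancestors of $i$ in $C$. So $u$ is identified by $\min(c,c')$ and one more bit. The hint therefore has length

$$O\big(d+\log 2K+\sqrt{\min(c,c')}\,\big).$$

*Their total length.* Fix a type, and let $\Phi=\sum_C\sqrt{|C|}$, summed over the components for that type. The skeleton has fewer than $2m$ nodes, so $\Phi\le2m$.

An insertion of a different type adds $v$ to the component of $u$. The new leaf either joins that component or forms its own. So $\Phi$ does not decrease. An insertion of this type replaces $C$ by two components, of sizes $c$ and $c'+2$. It raises $\Phi$ by at least

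$$\sqrt c+\sqrt{c'}-\sqrt{c+c'}\ \ge\ \tfrac12\sqrt{\min(c,c')}.$$

The terms $\sqrt{\min(c,c')}$ thus sum to at most $4m$ for each of the $2d$ types. The hints have total length $O(dm+m\log 2K)$, and Theorem 3.1 gives the first claim.

*Low dimensions.* For $d=1$, a decision tree with $O(m)$ leaves reproduces any $m$ priced intervals on the given bidders.

For $d=2$ we use the following result of d'Amore and Franciosa [14]. Given $m$ disjoint closed rectangles, the plane can be cut recursively by axis-parallel lines into $O(m)$ cells, each having an interior that meets at most one rectangle.

Replace each benchmark rectangle by the bounding box of its bidders. Enlarge these boxes slightly, so that they stay disjoint and their bidders are interior. Apply the result, and give each cell the price of the box its interior meets, or zero if there is none. This decision tree earns at least as much as the benchmark. It uses at most $m$ distinct nonzero prices, so its menus still have size at most $\kappa$. □

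### 4.2 A polynomial-time version

The mechanisms above use too many experts to run efficiently. However, each territory is a rectangle whose walls come from marked bidders, and there are only polynomially many such rectangles. We can give each one its own expert.

**Theorem 4.4.** *There is an online posted-price mechanism that spends $O(dK(t+1)^{2d+1})$ arithmetic operations on bidder $t$ and satisfies, for every $m$,*
$$R\ \ge\ (1-6\epsilon)\,\mathrm{OPT}_m/\kappa-O\big(hdm^2(\log 2dm+\lambda)/\epsilon^3\big).$$

*Proof.* Run PM with the following pool. An expert consists of an integer $j\ge1$, a price $y\in Y$, and an open rectangle $O$. Each of the $2d$ walls of $O$ is either infinite or at the corresponding coordinate of one of the first $j$ marked bidders.

The expert sleeps until the $j$-th mark has appeared. After that it recommends $y$ when $a_t\in O$, and sleeps otherwise. Its initial weight is $1/(2Kj(j+1)^{2d+1})$. These weights sum to $1/2$. Only experts with $j<t$ matter in round $t$, which gives the running time.

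Fix $m$ disjoint rectangles with their rounded pricing $p$ and a valid layout. Anchor each rectangle at its first marked bidder. The arrivals of anchors start at most $m$ epochs, and the territories are constant within an epoch.

For each epoch and each anchored rectangle, take the expert that starts with this epoch and has this rectangle's territory and price. Apply Lemma 2.2 to it up to the end of the epoch, and add these at most $m^2$ inequalities. By Lemma 4.1, the mechanism's profit in any round is counted at most $\kappa$ times. As in (3.1), the expected profit of $p$ from rectangles not yet anchored is at most $mH$. Therefore

$$\kappa R\ \ge\ (1-\epsilon)^3\operatorname{profit}(p)-mH-\frac H\epsilon\, m^2\Big(\ln2K+(2d+2)\,\mathbf E\ln(1+N)\Big).$$

Put $T=(2d+2)m^2$, use $\ln(1+N)\le\ln T+\ln(1+N/T)$, and apply Lemma 3.1(c). □

## 5 Arbitrary Classes of Pricings

Now let $\mathcal A$ be any set, and let $\mathcal P$ be any class of pricings that contains a nonzero pricing.

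**Definition 5.** *Let $S$ be a nonempty menu. An* $S$-tree *of depth $n$ assigns an attribute $a(w)$ to every word $w$ over $S$ of length less than $n$. It is* flat *if $a(w)$ depends only on the length of $w$.*

*The class $\mathcal P$* $\delta$-shatters *the tree if for every word $v_1\cdots v_n$ over $S$ there is a $p\in\mathcal P$ with*
$$|p(a(v_1\cdots v_{t-1}))-v_t|\le\delta\qquad\text{for all }t\le n.$$
*The menu $S$ is* shattered *if, for all $\delta>0$ and all $n$, some $S$-tree of depth $n$ is $\delta$-shattered. It is* flatly shattered *if these trees can be taken flat. Put*
$$\beta_{\rm on}=\sup\{\rho(S):S\text{ is shattered}\},\qquad\beta_{\rm off}=\sup\{\rho(S):S\text{ is flatly shattered}\}.$$

Repeating one attribute shows that some one-price menu is flatly shattered. So both numbers are at least 1.

**Theorem 5.1.** *Against $\mathcal P$, the optimal ratio is $\beta_{\rm off}$ for offline attribute auctions. It is $\beta_{\rm on}$ for both online attribute auctions and online posted-price mechanisms. In each model, every larger ratio is achievable with additive loss independent of $n$, and every smaller ratio forces loss $\Omega(n)$.*

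*Proof.* In the offline case, read "flat tree" for "tree" and "flatly shattered" for "shattered". Write $\beta^*$ for the relevant supremum. Constants may depend on $\mathcal P$, $h$ and $\beta$.

*Lower bound.* Let $\beta<\rho(S)$ for a shattered menu $S$, and take a $\delta$-shattered $S$-tree of depth $n$. Draw $v_1,\dots,v_n$ independently as in Lemma 2.1(b). Put

$$a_t=a(v_1\cdots v_{t-1}),\qquad b_t=\min(h,v_t+\delta).$$

Then $\mathrm{OPT}_{\mathcal P}\ge\sum_t(v_t-\delta)$, and this sum has mean $n(s_1\rho(S)-\delta)$. The offer to bidder $t$ is independent of $v_t$; offline, this uses flatness. So the auction earns at most $n(s_1+\delta)$ in expectation. For small $\delta$ the loss is $\Omega(n)$.

*Choosing the grid.* Now let $\beta>\beta'>\beta^*$. Let $\mathcal P_\epsilon$ be the class $\mathcal P$ with its nonzero prices rounded down to $Y$. Call a menu $S\subseteq Y$ *bad* if $\rho(S)>\beta'$. A bad menu has at least two prices. We claim that for all sufficiently small $\epsilon$:

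$$\text{for each bad }S,\text{ the }S\text{-trees that }\mathcal P_\epsilon\ 0\text{-shatters have bounded depth.}\tag{5.1}$$

Suppose not. Then there are $\epsilon_j\to0$ and menus $S_j$ with $\rho(S_j)>\beta'$, such that $\mathcal P$ $(\epsilon_jh)$-shatters $S_j$-trees of every depth. The same shattering then holds for every nonempty subset of $S_j$.

Choose $\eta>0$ with $\beta'/(1+\eta)>\beta^*$. Form $S'_j$ by keeping the least element of $S_j$ in each interval $[(1+\eta)^i,(1+\eta)^{i+1})$. The lottery of $S'_j$ earns at least $s/((1+\eta)\rho(S'_j))$ from each value $s\in S_j$. Lemma 2.1(b), applied to $S_j$, therefore gives $\rho(S'_j)\ge\rho(S_j)/(1+\eta)$.

The menus $S'_j$ have bounded size. Along a subsequence they have equal size and converge element by element. Let $S$ be the set of limits. It is shattered, because each of its elements is approximated arbitrarily well by an element of $S'_j$. Elements that merge contribute zero to $\rho$ in the limit, so

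$$\rho(S)=\lim\rho(S'_j)\ge\beta'/(1+\eta)>\beta^*.$$

This contradiction proves (5.1).

Fix an $\epsilon$ that satisfies (5.1) and $(1-6\epsilon)/((1+\epsilon)\beta')\ge1/\beta$. In both learners below, the hint for $a$ is the price $p(a)$. We write $V\subseteq\mathcal P_\epsilon$ for the pricings consistent with the lessons so far. At the current attribute $a$, we write $V_y=\{p\in V:p(a)=y\}$.

*Online upper bound.* We use a variant of the standard optimal algorithm [20, 21]. For nonempty $V$, let $r_S(V)$ be the largest depth of an $S$-tree that $V$ $0$-shatters. Put $\Phi(V)=\sum_{S\text{ bad}}r_S(V)$, which is finite by (5.1). The learner's menu is

$$M=\{y\in Y:\ V_y\ne\emptyset\text{ and }\Phi(V_y)=\Phi(V)\}.$$

Suppose $M$ were bad. Each $r_S$ is monotone, so $r_M(V_y)=r_M(V)$ for all $y\in M$. Joining the corresponding trees under a root labeled $a$ gives an $M$-tree of depth $r_M(V)+1$ that $V$ $0$-shatters. This is impossible, so $\rho(M)\le\beta'$.

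Each lesson lowers $\Phi$ by at least one. Hence every $p\in\mathcal P_\epsilon$ is $(O(1),O(1),\beta')$-teachable. Theorem 3.1 gives a posted-price mechanism with $R\ge\mathrm{OPT}_{\mathcal P}/\beta-O(1)$.

*Offline upper bound.* The auction knows the set $X$ of attributes in the input, so we need a learner only on $X$. We count shattered sets, adapting an argument of [1].

A *pattern* is a set $I\subseteq X$ with a bad menu $S_x$ for each $x\in I$. We say $V$ *realizes* it if every choice of one price from each $S_x$ agrees with some member of $V$. Let $\Phi(V)$ now be the number of patterns that $V$ realizes. The empty pattern shows that $\Phi(V)\ge1$ when $V\neq\emptyset$.

By (5.1), each bad menu occurs a bounded number of times in a realized pattern. Hence $\Phi(\mathcal P_\epsilon)\le(2n)^{O(1)}$. The learner's menu is

$$M=\{y\in Y:\ \Phi(V_y)>(1-1/K)\,\Phi(V)\}.$$

Suppose $M$ were bad, and let $r=|M|\ge2$. Let $U$ count the patterns realized by some $V_y$ with $y\in M$, and let $U'$ count those realized by all of them. None of these patterns involves $a$. Each pattern of the second kind, extended by $S_a=M$, is a further pattern realized by $V$. So $\Phi(V)\ge U+U'$, and

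$$\sum_{y\in M}\Phi(V_y)\le(r-1)U+U'\le(r-1)\Phi(V).$$

By the definition of $M$, however, this sum exceeds $r(1-1/K)\Phi(V)\ge(r-1)\Phi(V)$. Thus $M$ is not bad.

Each lesson multiplies $\Phi$ by at most $1-1/K$, so there are $O(\log 2n)$ lessons. Theorem 3.1 gives

$$R\ge(1-6\epsilon)\,\mathrm{OPT}_{\mathcal P}/\beta'-O(\log 2n).$$

Lemma 3.1(b) gives $n\le2L(R+H/\epsilon)$, so the $O(\log 2n)$ term is at most $\epsilon R+O(1)$. Therefore $R\ge\mathrm{OPT}_{\mathcal P}/\beta-O(1)$. □

As an example, let $\mathcal P$ be the nondecreasing functions from $\mathbb R$ to $[1,h]$, as in auctions with ordered bidders [19].

- No two-price menu is flatly shattered, because two attributes cannot be priced in both orders. So $\beta_{\rm off}=1$.
- The menu $\{1,h\}$ is shattered by binary search. No three-price menu is shattered: once an attribute receives the middle price, each later attribute is barred from the lowest price or from the highest. So $\beta_{\rm on}=2-1/h$.

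For pricings that are nondecreasing in each of two attributes, every menu is flatly shattered on an antichain. Both ratios are then $1+\ln h$.

## 6 Conclusions and Open Problems

The optimal ratio of an attribute auction is that of a single-bidder problem: the hardest menu of prices that the benchmark can keep unresolved indefinitely. For rectangles, the size of this menu is the number of rectangles that can meet at a point. Several questions remain.

1. Can the $\log m$ term be removed for general rectangles when $d\ge3$? Can an online auction, which sees the bids, also avoid the $\log\log h$ term? Our bounds do not reach the charge of exactly $O(h)$ per rectangle suggested in [8].
2. Can ratio $2^d+\epsilon$ be achieved in polynomial time with additive loss nearly linear in $m$?
3. What is the optimal online ratio for other segment shapes, such as disjoint balls or fat convex sets?
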